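# Exploring in the Lulls: Optimal Logarithmic Regret with Control Group, Preferences, and Context Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Radji, Basu and Maillard (2026) study linear bandits for a group of users with personal preferences, a baseline policy, and drifting contexts that change the noise. They bound the regret by $\tilde O(\kappa d^2\log^2T/\tilde\Delta)$, where $\kappa$ is the ratio of the largest to the smallest variance, and conjecture that the dependence on $\kappa$ can be reduced. We give an algorithm, LULL, that explores when the noise is low. For every drift, its regret is at most $1+O(\eta)$ times a Graves–Lai cost computed at the lowest *recurring* noise levels, plus a remainder. The Graves–Lai cost never exceeds $2d\sigma_{\max}^2\log T/\Delta_{\min}$. When optimal arms are unique, the remainder depends on the horizon only through $\log\log T$. For a broad class of drifts we prove a lower bound with the same leading constant, and this constant does not involve $\kappa$. The results also hold for regret plus any multiple of the number of baseline violations.

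## 1 Introduction

A field trial that runs for many seasons does not learn equally much in each of them. In a calm season a few plots can separate two treatments, while in an erratic one the same comparison takes many. A plot given the worse treatment loses the same expected yield either way. So the cost of evidence changes over time even when the treatment effects do not.

Das et al. (2026) model this situation as a linear bandit with stationary means and drifting noise. Their algorithm, Dri-MED, reweights observations by their variance, and its guarantee degrades with the spread $\kappa$ of the variances. However, an experimenter who sees the conditions before assigning treatments can also decide *when* to experiment. We show that doing so removes $\kappa$ from the leading term whenever calm conditions recur, and that the resulting constant is optimal.

### 1.1 Problem Setting

We use the model of Das et al. There are $K\ge2$ arms, $H$ users and $L\ge3$ episodes. Each episode serves the users in order, for $T=LH$ rounds in total. We call $i=(a,h)$ a *pair*.

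**Contexts and preferences.** The contexts $C_{h,\ell}$ are revealed at the start of episode $\ell$. They may drift arbitrarily, but do not depend on the learner's actions or on the noise. Giving arm $a$ to user $h$ produces an independent feedback $Y\sim\mathcal N(\Phi(a)\theta,\Sigma_{a,C_{h,\ell}})$ in $\mathbb R^M$ and the reward $r=\mathbf p_h^\top Y$. Only $\theta\in\mathbb R^d$ is unknown.

Write $x_i=\Phi(a)^\top\mathbf p_h$ and $\mu_i=\langle x_i,\theta\rangle$. Let $\sigma_{i,\ell}^2>0$ be the reward variance and $\sigma^2_{\max}$ its largest value. The gap of a pair is $\Delta_i=\max_b\mu_{(b,h)}-\mu_i$. We assume that $\mathcal S=\{i:\Delta_i>0\}$ is nonempty and set $\Delta_{\min}=\min_{i\in\mathcal S}\Delta_i$.

**Baseline policy.** Given a baseline $\pi_0$ and a tolerance $\epsilon\in[0,1]$, let
$$s_i=(1-\epsilon)\sum_b\pi_0(b)\mu_{(b,h)}-\mu_i .$$
A pair $i\in\mathcal S$ is *unsafe* if $s_i>0$. Optimal pairs have $s_i\le0$ whenever the constraint is feasible. Let $\Delta_{\rm u}$ be the least gap of an unsafe pair, or $\infty$ if there is none.

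**Performance metrics.** $\mathrm{Reg}$ is the expected sum of the gaps of the pairs played, and $\mathrm{Viol}$ is the expected number of unsafe plays. For $\nu\ge0$ define
$$\mathrm{Cost}=\mathrm{Reg}+\nu\,\mathrm{Viol},\qquad \gamma_i=\Delta_i+\nu\mathbf 1\{i\text{ unsafe}\},\qquad \Gamma=\frac1{\Delta_{\min}}+\frac{\nu}{\Delta_{\rm u}^2}.$$
Taking $\nu=0$ gives the regret.

**Two observation modes.** Dri-MED uses only the scalar reward, although the vector $Y$ is more informative. We treat both cases together. Playing $i$ in episode $\ell$ yields $Z\sim\mathcal N(\Psi_i\theta,R_{i,\ell}^{-1})$ in $\mathbb R^q$, and $r=e_i^\top Z$.

- In *reward mode*, $q=1$, $\Psi_i=x_i^\top$, $e_i=1$ and $R_{i,\ell}=\sigma_{i,\ell}^{-2}$.
- In *vector mode*, $q=M$, $\Psi_i=\Phi(a)$, $e_i=\mathbf p_h$ and $R_{i,\ell}=\Sigma_{a,C_{h,\ell}}^{-1}$.

**Assumption 1 (Boundedness).** The norms $\|\theta\|$, $\|\Psi_i\|_{\rm op}$ and $\|e_i\|$ are at most $1$. The learner knows some $\Lambda\ge1$ with $\Lambda^{-1}I\preceq R_{i,\ell}\preceq\Lambda I$.

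Any known norm bounds reduce to these by rescaling. Our bounds depend on $\Lambda$ only through $\log\Lambda$.

### 1.2 Outline and Contributions

> 1. Which factors of $\kappa d^2\log^2T/\tilde\Delta$ are necessary?
> 2. Which noise level determines the regret when the contexts drift?
> 3. How many baseline violations must an efficient learner accept?

**1. A finite-time bound for every drift (Theorem 1).** In the leading term, $d^2$ becomes at most $d$ and $\log^2T$ becomes $\log L$. The gap $\tilde\Delta$ becomes $\Delta_{\min}\ge\tilde\Delta$, and the worst noise level becomes the lowest recurring one.

**2. The exact constant (Theorem 2).** For drifts with a noise floor, LULL matches the lower bound for learners who know all contexts in advance. This class includes periodic drifts, slow drifts, and arbitrarily drifting distributions with a common full-support component.

**3. Tightness without a floor (Theorem 3).** On a family of drifts whose noise level never settles, no online learner improves on our leading term for one drift without losing on another.

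**4. Optimal violations.** These statements hold for every $\nu\ge0$.

| Algorithm | Leading regret term | Noise level paid for |
|---|---|---|
| Dri-MED (Das et al., 2026) | $\tilde O(\kappa d^2\log^2T/\tilde\Delta)$ | ratio $\kappa$ |
| LinMED (Balagopalan and Jun, 2024) | $\tilde O(\sigma_{\max}^2d^2\log^2T/\Delta_{\min})$ | largest |
| OAM, SOLID (Hao et al., 2020; Tirinzoni et al., 2020) | Graves–Lai constant $\times\log T$ | largest |
| LULL, any drift | $(1+25\eta)\int_1^Lc(\mathcal M_t)\,dt/t$ | lowest recurring |
| LULL, drift with floor $\mathcal M$ | $(1+o(1))\,c(\mathcal M)\log L$, optimal | lowest |

*Table 1. Bounds proved for a single noise level are evaluated at $\sigma_{\max}$. OAM and SOLID are analysed for i.i.d. users. The function $c$ is defined in (1).*

## 2 Related Work

**Instance-optimal bandits.** The optimal coefficient of $\log T$ in structured bandits goes back to Graves and Lai (1997). Lattimore and Szepesvári (2017) attain it for linear bandits. Hao et al. (2020) and Tirinzoni et al. (2020) attain it for finitely many contexts, and theirs are the closest results to ours. The finite-time bound of SOLID has a $(\log T)^{3/4}$ term that scales with the number of contexts, and a constant term that is cubic in the best-arm identification complexity. Wagenmaker and Foster (2023) develop a general non-asymptotic theory. Lee et al. (2021) and Zhao and Tan (2026) add adversarial robustness at the price of logarithmic factors. In the stochastic models of these works, the noise law is fixed over time.

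**Heteroskedastic bandits.** Kirschner and Krause (2018) use weighted regression for known variances. Worst-case regret is governed by the total variance (Zhao et al., 2023; He and Gu, 2025). For a fixed action set, Zhao et al. (2026) obtain harmonic-mean rates for *simple* regret. Bhat et al. (2026) obtain regret scaling with the least variance when the learner may choose its data source. Our learner cannot choose the noise and does not know when it will next be low.

**Gap-dependent and safe bandits.** Oh and Lee (2026) show that $d^2/\Delta_{\min}$ is the minimax gap-dependent rate, up to logarithms, when the number of arms is unrestricted. Amani et al. (2019) and Pacchiano et al. (2021) enforce constraints in every round, given a known safe action. Like Das et al., we count violations instead.

**Borrowed ideas.** Our first phase adapts the layered elimination of Auer (2002) and Chu et al. (2011). Estimating an instance and then verifying it follows Karnin (2016), Lattimore and Szepesvári (2017), and Dong and Ma (2023). Exploring when it is cheap is the idea of opportunistic bandits (Wu et al., 2018; Guo et al., 2019), where an observed load multiplies the regret. Acting in a random window of an arbitrary sequence is in the spirit of Drucker (2013).

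**A Primer on the Allocation Program.** Optimal pairs cost nothing, so whatever they reveal is free. Let $G=\sum_{i\notin\mathcal S}\Psi_i^\top\Psi_i$ and let $P$ be the orthogonal projection onto $\ker G$. Put $y_i=Px_i$. Let $\lambda_\star$ be the least nonzero eigenvalue of $G$, or $1$ if $G=0$.

An *offer* $o=(i,R)$, with $R\succeq0$, stands for one play of $i$ at precision at least $R$. It costs $\gamma_o=\gamma_i$ and provides information $F_o=\Psi_i^\top R\Psi_i$. Episode $\ell$ *meets* the offer if $R_{i,\ell}\succeq R$, and a set of episodes meets it if one of them does. A *menu* $\mathcal M$ is a set of offers. Its value is
$$c(\mathcal M)=\inf\Big\{\sum_o\gamma_ow_o:\ \sum_ow_oPF_oP\succeq\frac{2}{\Delta_i^2}\,y_iy_i^\top\ \text{ for all }i\in\mathcal S\Big\}.\tag{1}$$
The infimum is over finitely supported $w\ge0$ on the offers of $\mathcal M$ whose pair lies in $\mathcal S$. In reward mode with $\nu=0$ and one noise level, this is the classical program with the free directions projected out.

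## 3 LULL: Screening, Planning, and Verifying in Quiet Episodes

The inputs are $L,\Lambda,\nu,\pi_0,\epsilon$ and an accuracy $\eta\in(0,1/10]$. Let the *grid* $\mathcal G$ consist of all offers $(i,R)$ such that $0\preceq R\preceq\Lambda I$ and the entries of $R$ are integer multiples of $\eta/(q\Lambda)$. Set
$$n_1=\big\lceil100(1+\nu)\,dKH\,(3q\Lambda^2/\eta)^{q^2}\log L\big\rceil,\qquad n_{r+1}=n_r^2 .$$
LULL runs *attempts* with parameters $n=n_1,n_2,\dots$. When an attempt aborts, its data are discarded and the next attempt starts at once. All unspecified choices follow a fixed order.

**Phase 1: Screening.** There are layers $k=1,\dots,\bar k=\lfloor\log_2n\rfloor$, with thresholds $\rho_k=\eta^24^{-k}/(256\log n)$. Each layer keeps
$$V_k=I+\sum\omega\,xx^\top,\qquad\hat\theta_k=V_k^{-1}\sum\omega\,xr,$$
where the sums run over the plays recorded in that layer. Every user starts in layer 1 with all arms active. When a user arrives, repeat the following until an arm is played, with $k$ denoting the user's current layer.

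1. If only one arm is active, play it. The user is *resolved*.
2. Otherwise, if an active pair has $\|x_i\|_{V_k^{-1}}^2>\rho_k$, play it. Record it in layer $k$ with weight $\omega=\min\{\sigma_{i,\ell}^{-2},\rho_k^{-1}\}$.
3. Otherwise, compute $\hat\mu_i=\langle x_i,\hat\theta_k\rangle$ and $\hat\Delta_i=\max_{i'}\hat\mu_{i'}-\hat\mu_i$ over the user's active pairs. Deactivate those with $\hat\Delta_i\ge2^{-k}$ and move the user to layer $k+1$. If $k=\bar k$ and several arms remain, abort.

The phase ends when all users are resolved. Each pair keeps its last estimates.

An attempt with $n\ge T$ is *final*. It never aborts and never leaves Phase 1. In it, a user who leaves layer $\bar k$ receives one of the remaining active arms from then on.

**Phase 2: Planning.** Let $\hat\imath_h$ be the surviving pair of user $h$, called its *candidate*. Let $\hat{\mathcal S}$ be the set of all other pairs. For $i=(a,h)\in\hat{\mathcal S}$, compute $\hat s_i$ from the estimates $\hat\mu$ and put
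$$z_i=x_{\hat\imath_h}-x_i,\qquad\hat\gamma_i=\hat\Delta_i+\nu\mathbf 1\{\hat s_i>\eta/2\}.$$
Define $\hat G,\hat P,\hat y_i,\hat\lambda$ and the program $\hat c$ as in Section 2, using $\hat{\mathcal S},\hat\Delta,\hat\gamma$. Abort if $\hat\lambda<1/n$. From now on, every user receives its candidate unless stated otherwise.

**Phase 3: Verification.** This phase starts with the next episode. Set
$$u_0=0,\quad u_j=\frac{5\log n}{\eta^2}(1+\eta)^{j-1},\quad m_j=\big\lceil e^{(1-2\eta)u_{j-1}}\big\rceil\quad(j\ge1),\qquad b=\Big(\frac{1+\eta}{1-2\eta}\Big)^2 .$$
Let $J$ be the first index with $u_J\ge\log L$. Stage $j=1,\dots,J$ consists of $n^4$ consecutive *slots*. Each slot consists of $n^{13}$ *blocks* of $m_j$ episodes. The stage runs as follows.

1. Draw one slot uniformly at random and wait for it. Its menu is the set of grid offers that were met in every block of the earlier slots of this stage.
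2. Compute a minimiser $w$ of $\hat c$ for that menu, supported on at most $2d^2$ offers.
3. Form a *bundle* with $\lceil b(u_j-u_{j-1})w_o\rceil$ copies of each offer $o$, and $n^{12}$ copies of $(\hat\imath_h,\Lambda^{-1}I)$ for each $h$.
4. Assign each copy to its own block of the slot. Play its pair in the first episode of that block that meets it. If the block ends without meeting it, abort.
5. At the end of the stage, use all bundle plays of stages $1,\dots,j$ to compute
$$V=\sum\Psi_i^\top R_{i,\ell}\Psi_i,\qquad\tilde\theta=V^+\sum\Psi_i^\top R_{i,\ell}Z .$$
Abort unless $\langle z_i,\tilde\theta\rangle\ge(1-2\eta)\hat\Delta_i$ for every $i\in\hat{\mathcal S}$.

After stage $J$, the candidates are played until the horizon. Lemma 3 shows that steps 2–4 are well defined.

## 4 Regret Analysis of LULL

For $1\le t\le L$, let $\mathcal M_t$ be the menu of offers that are met in every run of $\lfloor t^{1-2\eta}\rfloor$ consecutive episodes within $[1,t]$. Define the *recurring variance*
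$$v_i(t)=\max_I\ \min_{\ell\in I}\ \sigma^2_{i,\ell},$$
where $I$ ranges over those runs. In reward mode, $c(\mathcal M_t)$ is the Graves–Lai constant for the variances $v_i(t)$. In both modes, Lemma 8 gives
$$c(\mathcal M_t)\le2d\max_{i\in\mathcal S}\frac{v_i(t)\gamma_i}{\Delta_i^2}\le2d\,\sigma_{\max}^2\Gamma .\tag{2}$$

Let $N_\theta=\max\{4/\Delta_{\min},1/\lambda_\star\}$ if every user has a unique optimal arm, and $N_\theta=\infty$ otherwise. Put
$$N=\max\{n_1,\min\{T,N_\theta\}\},\qquad\iota=\log\frac{\log N}{\eta\Delta_{\min}} .$$

> **Theorem 1 (Instance-dependent bound for every drift).** Let Assumption 1 hold. If $\nu>0$, suppose also that $\eta<\min\{s_i,\Delta_i\}$ for every unsafe pair. Then, for every context sequence, LULL satisfies
> $$\mathrm{Reg}+\nu\,\mathrm{Viol}\ \le\ (1+25\eta)\int_1^L c(\mathcal M_t)\,\frac{dt}{t}\ +\ C\,\frac{d\,\iota\log N}{\eta^2}\Big(\sigma_{\max}^2\Gamma+(1+\nu)d\Big),$$
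> where $C$ is an absolute constant.

*Proof Concept.* Screening estimates each gap to relative accuracy $\eta$, at a confidence level that barely depends on $L$. A wrong candidate survives stage $j-1$ with probability at most $e^{-u_{j-1}}$. Stage $j$ can therefore afford to wait about $e^{u_{j-1}}$ episodes for low noise. Within a stage the menu only shrinks, so at most $|\mathcal G|$ slots fail to meet their menu, and a random slot avoids them. The full proof is in Appendix B.

*Discussion.* Take reward mode, $\nu=0$ and $\eta=1/10$. Theorem 1 and (2) give
$$\mathrm{Reg}\le\frac{7d}{\Delta_{\min}}\int_1^L\max_iv_i(t)\,\frac{dt}t+O\Big(d\,\iota\log N\Big(\frac{\sigma_{\max}^2}{\Delta_{\min}}+d\Big)\Big).$$

1. The first term is at most $7d\sigma_{\max}^2\log L/\Delta_{\min}$. This should be compared with Theorem 3 of Das et al., where $\kappa=\sigma_{\max}^2$ if the least variance is $1$.
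2. With unique optimal arms, $\log N$ grows like $\log\log L$. With ties, the whole bound is still $O(\log T\log\log T)$.
3. The remainder is linear in $1/\Delta_{\min}$ up to logarithms, and depends on $K$ and $H$ only through logarithms. In these respects it improves on the bound for SOLID even at constant noise.
4. A remainder of order $d\log K/\Delta_{\min}$ is necessary. Oh and Lee (2026, Theorem 3) prove an $\Omega(d^2/\Delta_{\min})$ lower bound with unit noise, $K\le2^{d+1}$ and $T\ge d^2/\Delta_{\min}^2$. At that horizon our first term is only $O(d\log(d/\Delta_{\min})/\Delta_{\min})$.

**Exact constants.** Now fix the features, $\nu\ge0$, and any $\theta\in\mathbb R^d$ with a unique optimal arm for each user. Let $L\to\infty$. The drift may depend on $L$, but its law does not depend on $\theta$. All precisions lie between two fixed positive multiples of the identity.

A learner is *consistent* if its regret is $O(L^\alpha)$ for every $\alpha>0$ and every parameter in $\mathbb R^d$. Learners are compared within the same observation mode. *Tuned LULL* divides the feedback and $\nu$ by $S=\log\log L$, and uses $\Lambda=S^3$ and $\eta=\min\{1/10,(\log L)^{-1/3}\}$.

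**Definition 1 (Floor).** A bounded menu $\mathcal M$ is a *floor* of the drift if the following hold for every $\alpha\in(0,1/4)$.

- **(F1)** For large $L$, almost surely, for each $i\in\mathcal S$ and $\ell\le L^{1-\alpha}$ there is $(i,R)\in\mathcal M$ with $R_{i,\ell}\preceq(1+\alpha)R$.
- **(F2)** For each $(i,R)\in\mathcal M$, with probability tending to one, every run of $\lceil L^\alpha\rceil$ consecutive episodes within $[1,L^{1-\alpha}]$ meets $(i,(1-\alpha)R)$.

> **Theorem 2 (Optimal leading constant).** If the drift has floor $\mathcal M$, then tuned LULL is consistent and
> $$\lim_{L\to\infty}\frac{\mathrm{Reg}+\nu\,\mathrm{Viol}}{\log L}=c(\mathcal M).$$
> Every consistent learner has $\liminf\mathrm{Cost}/\log L\ge c(\mathcal M)$, even if it is given all contexts in advance.

For drifts without a floor, fix positive definite matrices $R_i^0$ and let $c_0$ be the value of the menu $\{(i,R_i^0)\}$. A positive, left-continuous step function $f$ on $[0,1]$, with $f(0)=f(0+)$, defines the *step drift*
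$$R_{i,\ell}=R_i^0\big/f(\log\ell/\log L).$$

> **Theorem 3 (No uniform improvement).** On every step drift, tuned LULL has $\mathrm{Cost}/\log L\to c_0\int_0^1f$. Consider any learner that sees the contexts only as they arrive and is consistent on every step drift. If it has $\limsup\mathrm{Cost}/\log L\le c_0\int_0^1f$ for every $f$, then it has $\mathrm{Cost}/\log L\to c_0\int_0^1f$ for every $f$.

*Proof Concept.* By episode $L^s$, a consistent learner must have collected $s\log L$ times the information required in (1). An online learner that collects it earlier loses on a drift whose noise later falls. The proofs are in Appendix C.

**Constraint Violation.** We always have $\mathrm{Viol}\le\mathrm{Reg}/\Delta_{\rm u}$, so LULL controls violations even with $\nu=0$. Theorem 2 gives the optimal trade-off at every exchange rate $\nu$.

Logarithmically many violations can be unavoidable. Take $d=H=1$, $x_1=0$, $x_2=1$, $\theta=-\Delta$, constant variance $\sigma^2$, and arm 1 as the baseline. Then $\mathrm{Viol}=\mathrm{Reg}/\Delta$, so every consistent learner has
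$$\liminf\mathrm{Viol}/\log L\ge2\sigma^2/\Delta^2 .$$
Hence, for a consistent learner, a violation bound of the form $\tilde O(d)$, as in Theorem 4 of Das et al., must hide both $\log L$ and a gap-dependent factor.

## 5 Examples

**Drifting distributions.** Let the contexts be independent across episodes and lie in a compact metric space, on which the precision $R_i(c)$ is continuous and positive definite. Suppose that each context distribution dominates a fixed positive multiple of one full-support distribution. The drift is otherwise arbitrary.

Then the set of all offers $(i,R_i(c))$ is a floor. Condition (F1) is immediate. For (F2), each episode meets $(i,(1-\alpha)R_i(c))$ with probability at least some $p>0$, so the failure probability is at most $L(1-p)^{L^\alpha}$. In reward mode, only the least variance of each pair affects the optimal constant.

The four regimes simulated by Das et al. are of this type once their Gaussian contexts are restricted to a ball. All four therefore have the same optimal constant.

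**Slow drifts.** Suppose $R_{i,\ell}=g_i(\ell/L)$ with each $g_i$ continuous at $0$. Then $\{(i,g_i(0))\}$ is a floor.

**Periodic drifts.** For a fixed period, the offers seen in one period form a floor. As an illustration, take one user, $K$ orthonormal features and equal gaps $\Delta$. Let the variance be $1$ in every $\kappa$-th episode and $\kappa$ otherwise. The optimal regret is
$$(2+o(1))(K-1)\log L/\Delta .$$
The Graves–Lai constant at the largest variance is $\kappa$ times larger. At the harmonic mean of the variances it is still at least $\kappa/2$ times larger.

## 6 Discussions, Limitations, and Future Works

When quiet episodes recur, the worst noise level affects only lower-order terms. This confirms the conjecture of Das et al. on $\kappa$ and identifies the constant that replaces their bound.

LULL is designed for analysis. Its waiting times are large polynomials in $n$, its grid is exponential in $M^2$ in vector mode, and we report no experiments. It needs the horizon and a crude bound $\Lambda$, and its remainder contains $\log K$. Unlike Dri-MED, it does not give every arm a positive probability in every round. We do not determine the exact constant when optimal arms are tied, and we do not treat contexts that react to the learner or means that drift.

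# Supplementary Materials

## A Notations

The letter $C$ denotes absolute constants that may change between lines. For an attempt with parameter $n$, write
$$\iota_n=\log\frac{\log n}{\eta\Delta_{\min}},\qquad A(n)=\frac{d\,\iota_n\log n}{\eta^2}\big(\sigma_{\max}^2\Gamma+(1+\nu)d\big),\qquad \mathcal I=\int_1^Lc(\mathcal M_t)\frac{dt}t .$$
Gaps are at most $2$, so $\iota_n\ge1$ and $2A(n)\le A(n^2)\le4A(n)$. Assumption 1 gives $\|x_i\|\le1$ and $\sigma^2_{\max}\le\Lambda$.

The grid has at most $KH(3q\Lambda^2/\eta)^{q^2}$ elements. The choice of $n_1$ therefore gives
$$n\ge6000,\qquad n\ge100|\mathcal G|,\qquad n\ge100(1+\nu)\,dKH\Lambda\log L/\eta .$$
Also $b<2$, $u_J\le\max\{u_1,(1+\eta)\log L\}$ and $J\le2+2\eta^{-1}\log\log L$. Consequently,
$$\rho_k\ge n^{-5},\qquad bu_J\le n^3,\qquad J\le\min\{n,\ C\eta^{-1}\log n\},\qquad e^{\eta u_1}\ge n^{50}.\tag{3}$$

Let $\mathcal M_0=\{(i,e_ie_i^\top/\sigma_{\max}^2)\}$, with $i$ ranging over all pairs. Every episode meets every offer of $\mathcal M_0$, by Lemma 8.

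## B Proof of the Regret Upper Bound (Theorem 1)

Fix the context sequence. In Sections B.1–B.3 we consider one attempt, with parameter $n$, conditionally on the history at its start. Reaching the horizon only truncates the costs bounded below.

### B.1 Good Event and Screening

Call the attempt *accurate* if every estimate computed in step 3 of Phase 1, in any layer $k$, satisfies $|\hat\mu_i-\mu_i|\le\eta2^{-k-1}$.

**Lemma 1.** The attempt is accurate with probability at least $1-n^{-22}$. On every outcome, layer $k$ records at most
$$2d\log_2(2/\rho_k)\,(1+\sigma_{\max}^2/\rho_k)$$
plays, and Phase 1 lasts at most $n^8$ rounds.

*Proof.* Generate the noise of each layer from its own sequence of independent standard normals. Consider the version of Phase 1 that never aborts, in which a user who leaves layer $\bar k$ stops contributing data. The actual phase is an initial segment of this version.

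The plays recorded in layer $k$, and the times at which users leave it, are determined by the users' entry times and active sets. The rewards of layer $k$ play no part in them. By induction on $k$, these entry times and active sets depend only on the noise of lower layers. Conditionally on that noise, the design of layer $k$ is fixed.

The error $\langle x_i,\hat\theta_k-\theta\rangle$ is then Gaussian. Its mean $-x_i^\top V_k^{-1}\theta$ has absolute value at most $\|x_i\|_{V_k^{-1}}\le\sqrt{\rho_k}$. Its variance is at most $\|x_i\|^2_{V_k^{-1}}\le\rho_k$, because $\omega^2\sigma^2\le\omega$. Since $\eta2^{-k-1}=8\sqrt{\rho_k\log n}$, one estimate fails with probability at most $2n^{-49/2}$. There are at most $KH\bar k\le n^2/2$ estimates, which proves the first claim.

Each recorded play multiplies $\det V_k$ by at least $1+\omega\rho_k\ge2^{\omega\rho_k}$, as $\omega\rho_k\le1$. Put $y=\rho_k\sum\omega/d$. Bounding the determinant through the trace gives
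$$2^y\le1+y/\rho_k\le(1+y)/\rho_k\le2^{1+y/2}/\rho_k .$$
Hence $y\le2\log_2(2/\rho_k)$. Each play has $\omega\rho_k\ge(1+\sigma^2_{\max}/\rho_k)^{-1}$, which gives the count.

By (3), all layers together record at most $24d\Lambda n^5\log_2^2n\le n^7$ plays. In a non-final attempt, $H$ consecutive rounds without a recorded play end the phase. So the phase lasts at most $H(n^7+1)\le n^8$ rounds. A final attempt lasts at most $T\le n$ rounds. ∎

**Lemma 2.** Suppose the attempt is accurate.

- **(a)** Phase 1 costs at most $CA(n)$.
- **(b)** If Phase 2 is reached, then $\hat{\mathcal S}=\mathcal S$. Moreover, $|\hat\Delta_i-\Delta_i|\le\eta\hat\Delta_i$ and $|\hat\gamma_i-\gamma_i|\le\eta\hat\gamma_i$ for all $i\in\mathcal S$.
- **(c)** If $n\ge N_\theta$, the attempt does not abort in Phase 1 or Phase 2.

*Proof.* While an optimal arm is active, the estimates of layer $k$ satisfy $|\hat\Delta_i-\Delta_i|\le\eta2^{-k}$. By induction, no optimal arm is ever deactivated. Every survivor of layer $k$ has gap less than $2^{1-k}$. A pair deactivated in layer $k$ has $\hat\Delta_i\ge2^{-k}$, and so $|\hat\Delta_i-\Delta_i|\le\eta\hat\Delta_i$.

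Every $\hat\mu_i$ is within $\eta/4$ of $\mu_i$, so $|\hat s_i-s_i|\le\eta/2$. If $\nu>0$, unsafe pairs have $s_i>\eta$, and the labels in $\hat\gamma_i$ are therefore correct. This proves (b).

Survivors of layer $\bar k$ have gap less than $4/n$. If $n\ge N_\theta$, only the unique optimal arm survives, and $\hat\lambda=\lambda_\star\ge1/n$. This proves (c).

For (a), a play recorded in layer $k$ has gap at most $2^{2-k}$. Regret therefore arises only in layers with $2^{2-k}\ge\Delta_{\min}$, and violations only in layers with $2^{2-k}\ge\Delta_{\rm u}$. In these layers $\log_2(2/\rho_k)\le C\iota_n$. By Lemma 1, each of them records at most
$$Cd\iota_n\big(1+\sigma_{\max}^24^k\eta^{-2}\log n\big)$$
plays. Summing the geometric series bounds their cost by
$$Cd\iota_n\Big(1+\frac{\sigma_{\max}^2\log n}{\eta^2\Delta_{\min}}\Big)+C\nu d\iota_n\Big(\log n+\frac{\sigma_{\max}^2\log n}{\eta^2\Delta_{\rm u}^2}\Big)\le CA(n).$$
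Resolved users cost nothing. In a final attempt, users who have left layer $\bar k$ add regret at most $4T/n\le4$. If $\nu>0$, they add no violations, since $4/n<\eta<\Delta_{\rm u}$. ∎

### B.2 Verification

In this subsection we condition on any outcome of Phase 1, accurate or not, that leads to Phase 3. Then $\hat\gamma_i\ge\hat\Delta_i\ge1/n$ on $\hat{\mathcal S}$, and $\hat\lambda\ge1/n$.

**Lemma 3 (Bundles).** Let $\mathcal M'$ be the menu of a slot. Let $\mathcal M$ be any menu whose offers satisfy $R\preceq\Lambda I$ and are met in every block of the earlier slots of the stage. Then
$$\hat c(\mathcal M')\le\hat c(\mathcal M)/(1-\eta).$$
The program for $\mathcal M'$ has a minimiser supported on at most $2d^2$ offers, and $\sum_ow_o\le n^4$. The bundle contains at most $n^{13}$ copies.

*Proof.* By Lemma 9, each $(i,R)\in\mathcal M$ has a counterpart $(i,R')\in\mathcal M'$ with $R'\succeq(1-\eta)R$. This proves the first claim. Applying it to $\mathcal M_0$ and using Lemma 8 gives
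$$\hat c(\mathcal M')\le2d\Lambda(1+\nu)n^2/(1-\eta)\le n^3 .$$
The menu is finite and each cost is at least $1/n$. So a minimiser exists, and its total mass is at most $n^4$.

The cost and the information matrix together lie in a space of dimension $1+d(d+1)/2\le2d^2$. Carathéodory's theorem for cones reduces the support to this size without changing either. By (3), the bundle has at most $n^7+2d^2+Hn^{12}\le n^{13}$ copies. ∎

**Lemma 4 (Random timing).** Each stage aborts in step 4 with probability at most $|\mathcal G|/n^4$.

*Proof.* Condition on the start of the stage. The menus of all its slots are then determined by the context sequence. Call a slot *bad* if one of its blocks ends without meeting some offer of the slot's menu. That offer is absent from every later menu of the stage, so at most $|\mathcal G|$ slots are bad. The offers $(\hat\imath_h,\Lambda^{-1}I)$ are always met. Hence step 4 can abort only if the uniformly drawn slot is bad. ∎

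**Lemma 5 (Tests).** If some candidate is suboptimal, the test of stage $j$ is reached and passed with probability at most $e^{-u_j}$. If the attempt is accurate, that test is reached and failed with probability at most $KHn^{-5}$.

*Proof.* Condition on the slot draws and consider the run in which test outcomes are ignored. Its bundle plays are deterministic. We may assume that the first $j$ bundles are completed, since otherwise test $j$ is not reached. Let $w^{(j')}$ be the minimiser used in stage $j'$, and put
$$D=b\sum_{j'\le j}(u_{j'}-u_{j'-1})\sum_ow_o^{(j')}F_o .$$
By construction, Lemma 3 and (3),
$$V\succeq D+\frac{n^{12}}\Lambda\hat G,\qquad\|D\|_{\rm op}\le n^8,\qquad\hat PD\hat P\succeq\frac{2bu_j}{\hat\Delta_i^2}\,\hat y_i\hat y_i^\top\quad(i\in\hat{\mathcal S}).$$

Write any $\xi\in\mathbb R^d$ as $\xi_1+\xi_2$ with $\xi_1=\hat P\xi$. The first inequality gives $\|\xi\|_V\ge n^5\|\xi_2\|$. Since $\hat Px_{\hat\imath_h}=0$, we have $\langle z_i,\xi_1\rangle=-\langle\hat y_i,\xi_1\rangle$. Also $\sqrt{2bu_j}\,\|z_i\|/\hat\Delta_i\le n^4$. Therefore
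$$\frac{\sqrt{2bu_j}}{\hat\Delta_i}\,|\langle z_i,\xi\rangle|\le\|\xi_1\|_D+n^4\|\xi_2\|\le\|\xi\|_D+2n^4\|\xi_2\|\le(1+\eta)\|\xi\|_V .$$
It follows that $z_i$ lies in the range of $V$, and
$$z_i^\top V^+z_i\le\frac{(1+\eta)^2\hat\Delta_i^2}{2bu_j}=\frac{(1-2\eta)^2\hat\Delta_i^2}{2u_j}.$$
Thus $\langle z_i,\tilde\theta\rangle$ is Gaussian with mean $\langle z_i,\theta\rangle$ and at most this variance.

If a candidate is suboptimal, some $i\in\hat{\mathcal S}$ has $\langle z_i,\theta\rangle<0$. Passing then requires an upward deviation of $(1-2\eta)\hat\Delta_i$, which has probability at most $e^{-u_j}$.

If the attempt is accurate, $\langle z_i,\theta\rangle=\Delta_i\ge(1-\eta)\hat\Delta_i$ for every $i\in\hat{\mathcal S}$. Failing at $i$ requires a downward deviation of $\eta\hat\Delta_i$, which has probability at most $e^{-\eta^2u_j}\le n^{-5}$. A union bound finishes the proof. ∎

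Lemmas 1, 4 and 5 together give
$$\Pr(\text{the attempt is inaccurate or aborts in Phase 3})\le n^{-22}+J\Big(\frac{|\mathcal G|}{n^4}+\frac{KH}{n^5}\Big)\le n^{-2}.\tag{4}$$

### B.3 Cost of One Attempt

**Lemma 6.**

- **(a)** The expected cost incurred on the event that the attempt is inaccurate is at most $n^{-2}$.
- **(b)** An accurate attempt costs at most $CA(n)+X$. Here $X=0$ if it does not reach Phase 3, $X=(1+25\eta)\mathcal I$ if it is the first attempt to reach Phase 3, and $X=7d\sigma_{\max}^2\Gamma\log L$ otherwise.

*Proof of (a).* Condition on an inaccurate outcome of Phase 1. If all candidates are optimal, only bundle plays can cost anything afterwards. Otherwise, by Lemma 5, stage $j$ starts with probability at most $e^{-u_{j-1}}$, and the last test is passed with probability at most $1/L$.

In either case, since $m_je^{-u_{j-1}}\le2$, the expected number of suboptimal plays is at most
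$$n^8+H+Jn^{13}+H\sum_{j\le J}n^{17}m_je^{-u_{j-1}}+H\le n^{19}.$$
Each costs at most $2+\nu\le n$. Multiplying by $n^{-22}$ proves (a).

*Proof of (b).* Lemma 2(a) covers Phase 1. The candidates are optimal, so afterwards only bundle plays cost anything.

**Step 1: One stage.** By Lemma 2(b), multiplying a feasible point of (1) by $(1+\eta)^2$ makes it feasible for the estimated program. Also $\hat\gamma_i\le\gamma_i/(1-\eta)$ and $\gamma_i\le(1+\eta)\hat\gamma_i$. So for any menu $\mathcal M$ as in Lemma 3, stage $j$ costs at most
$$b\,\frac{(1+\eta)^3}{(1-\eta)^2}\,(u_j-u_{j-1})\,c(\mathcal M)+2d^2(2+\nu).\tag{5}$$
The last term accounts for the ceilings. By (3), its sum over all stages is at most $CA(n)$. Taking $\mathcal M=\mathcal M_0$, whose value is at most $2d\sigma_{\max}^2\Gamma$, shows that stage 1 also costs at most $CA(n)$.

**Step 2: Later stages.** For $2\le j\le J$, let
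$$\mathcal T_j=\{t:\ u_{j-1}/(1+\eta)<\log t\le u_{j-1}\}.$$
These are disjoint subsets of $[1,L]$, and $u_j-u_{j-1}=(1+\eta)\int_{\mathcal T_j}dt/t$. Furthermore,
$$b\,\frac{(1+\eta)^4}{(1-\eta)^2}=\frac{(1+\eta)^6}{(1-\eta)^2(1-2\eta)^2}\le1+25\eta .\tag{6}$$
Indeed, the middle expression is convex on $[0,1/10]$, equals $1$ at $0$, and is below $3.5$ at $1/10$. Using $\mathcal M_0$ in (5) now gives the claim with $X=7d\sigma_{\max}^2\Gamma\log L$ for every accurate attempt.

**Step 3: The first attempt to reach Phase 3.** Earlier attempts spent rounds only in Phase 1. So Phase 3 begins by episode $2n^8+2$. By (3), stage $j\ge2$ ends by episode
$$2n^8+2+jn^{17}m_j\le n^{19}e^{(1-2\eta)u_{j-1}}\le e^{(1-\eta)u_{j-1}}\le e^{u_{j-1}/(1+\eta)} .$$
For every $t\in\mathcal T_j$, the blocks of stage $j$ therefore lie within $[1,t]$. They also have length $m_j\ge t^{1-2\eta}$. Each of them thus meets every offer of $\mathcal M_t$, and (5) holds with $\mathcal M=\mathcal M_t$.

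Average (5) over $\mathcal T_j$ with respect to $dt/t$, apply (6), and sum over $j$. This gives the claim with $X=(1+25\eta)\mathcal I$. ∎

### B.4 Final Regret Bound

We sum Lemma 6 over the attempts. Inaccurate attempts contribute at most $\sum_rn_r^{-2}\le1$. The term $(1+25\eta)\mathcal I$ is paid at most once.

The number of further attempts that reach Phase 3 is at most the number of aborts in Phase 3. By (4), the expectation of this number is at most $\sum_rn_r^{-2}\le1/\log L$. The terms $X$ of these attempts therefore contribute at most $7d\sigma_{\max}^2\Gamma$.

It remains to sum the terms $A(n_r)$. Let $r_\star$ be the first index with $n_{r_\star}\ge\min\{T,N_\theta\}$, so that $n_{r_\star}\le N^2$. For $r\ge r_\star$, attempt $r$ is either final or has $n_r\ge N_\theta$. By Lemma 2(c) and (4), attempt $r+1$ then starts with probability at most $n_r^{-2}$. Using $2A(n)\le A(n^2)\le4A(n)$, we get
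$$\sum_r\Pr(\text{attempt }r\text{ starts})\,A(n_r)\le A(n_{r_\star})\Big(2+\sum_{k\ge0}\frac{4^{k+1}}{n_{r_\star+k}^2}\Big)\le12A(N).$$
Altogether, $\mathrm{Cost}\le(1+25\eta)\mathcal I+CA(N)$. This proves Theorem 1. ∎

## C Proofs of Optimality (Theorems 2 and 3)

### C.1 Information Required by a Consistent Learner

Let $\mathrm{Cost}_\ell$ denote the expected cost of episode $\ell$. The next lemma adapts the usual change-of-measure argument to drifting noise.

**Lemma 7.** Let $\mathcal M$ be a bounded menu and let $s\in(0,1]$. Let $g_\ell>0$ be deterministic numbers, which may depend on $L$. Suppose that for large $L$, almost surely, for each $i\in\mathcal S$ and $\ell\le L^s$ there is $(i,R)\in\mathcal M$ with $R_{i,\ell}\preceq g_\ell R$. Then every consistent learner, even one given the contexts in advance, satisfies
$$\liminf_{L\to\infty}\frac1{\log L}\sum_{\ell\le L^s}g_\ell\,\mathrm{Cost}_\ell\ \ge\ s\,c(\mathcal M).$$

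*Proof.* Let $t=\lfloor L^s\rfloor$ and let $a_L$ be the normalised sum in the statement. Define
$$B_L=\frac1{\log L}\,\mathbb E_\theta\sum P\Psi_i^\top R_{i,\ell}\Psi_iP,$$
where the sum runs over the plays of the first $t$ episodes.

Let $\mathcal D$ be the set of $(a,B)$ for which some finitely supported $w\ge0$, on the offers of $\mathcal M$ with pair in $\mathcal S$, satisfies
$$\sum_o\gamma_ow_o\le a,\qquad B\preceq\sum_ow_oPF_oP .$$
This set is convex. Optimal pairs have $\Psi_iP=0$, so by hypothesis the random quantity whose mean is $(a_L,B_L)$ lies in $\mathcal D$ almost surely. In finite dimension, a convex set contains the mean of any integrable random vector with values in it. Hence $(a_L,B_L)\in\mathcal D$.

We may assume that $a=\liminf a_L$ is finite. Since $\mathcal M$ is bounded and $\gamma_o\ge\Delta_{\min}$, we have $\|B_L\|=O(a_L)$. Pass to a subsequence along which $(a_L,B_L)\to(a,B)$.

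Fix a pair $i\in\mathcal S$, with user $h$, and a vector $\xi=P\xi$ with $\langle y_i,\xi\rangle>\Delta_i$. Under $\theta+\xi$, the $\theta$-optimal arm of $h$ keeps its mean and becomes suboptimal. Let $E$ be the event that $h$ receives this arm in at most $t/2$ of the first $t$ episodes. Consistency gives
$$\Pr\nolimits_\theta(E)+\Pr\nolimits_{\theta+\xi}(E^c)=O(L^\alpha/t)\qquad\text{for every }\alpha>0 .$$
By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2), the left side is at least $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}$ is the divergence between the two laws of the contexts and the first $t$ episodes. By the chain rule it equals $\frac12\xi^\top B_L\xi\,\log L$. Hence $\xi^\top B\xi\ge2s$. Since $B=PBP$, rescaling $\xi$ gives
$$B\succeq\frac{2s}{\Delta_i^2}\,y_iy_i^\top\qquad(i\in\mathcal S).$$

By hypothesis, $\mathcal M$ contains for each $i\in\mathcal S$ an offer $o_i$ with positive definite precision. Let $B_0=\sum_iPF_{o_i}P$. Its kernel is contained in the kernels of $B_L$ and $B$. So for any $\delta>0$, we eventually have $B_L+\delta B_0\succeq B$.

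Take an allocation witnessing $(a_L,B_L)\in\mathcal D$, add $\delta$ to the weight of each $o_i$, and divide by $s$. The result is feasible for (1), so $s\,c(\mathcal M)\le a_L+\delta\sum_i\gamma_i$. Let $L\to\infty$ and then $\delta\to0$. ∎

### C.2 The Tuned Algorithm

Dividing the feedback and $\nu$ by $S=\log\log L$ divides $\mathrm{Cost}$, $c(\mathcal M_t)$ and $\sigma_{\max}^2\Gamma$ by $S$. For any fixed parameter, the rescaled problem satisfies all hypotheses of Theorem 1 once $L$ is large, because $S\to\infty$ and $\eta S\to0$. The resulting bound is polylogarithmic in $L$ even with ties, so tuned LULL is consistent.

With unique optimal arms, $\log N=O(\log\log L)$. The remainder is then at most $(\log L)^{2/3}$ times a power of $\log\log L$. In the original units,
$$\frac{\mathrm{Cost}}{\log L}\le(1+o(1))\,\mathbb E\int_0^1c(\mathcal M_{L^s})\,ds+o(1).\tag{7}$$
By (2), the integrand is bounded by a constant $\bar c$ that does not depend on $L$.

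### C.3 Proof of Theorem 2

For the lower bound, use (F1) to apply Lemma 7 with $s=1-\alpha$ and $g_\ell=1+\alpha$. Then let $\alpha\to0$.

For the upper bound, fix $\alpha\in(0,1/4)$. Choose a finitely supported feasible $w$ for $\mathcal M$ with cost at most $c(\mathcal M)+\alpha$. For large $L$ and all $t\in[L^{2\alpha},L^{1-\alpha}]$, we have $\lfloor t^{1-2\eta}\rfloor\ge\lceil L^\alpha\rceil$. By (F2), with probability tending to one, all these menus $\mathcal M_t$ contain $(i,(1-\alpha)R)$ for each $(i,R)$ in the support of $w$. Then (7) gives
$$\limsup\frac{\mathrm{Cost}}{\log L}\le\frac{c(\mathcal M)+\alpha}{1-\alpha}+3\alpha\bar c .$$
Let $\alpha\to0$. ∎

### C.4 Proof of Theorem 3

Let $0=\tau_0<\dots<\tau_m=1$, with $f=f_k$ on $(\tau_{k-1},\tau_k]$.

Fix $s\in(\tau_{k-1},\tau_k)$ and put $t=L^s$. Since $\eta\to0$, we have $\lfloor t^{1-2\eta}\rfloor>L^{\tau_{k-1}}$ for large $L$. Every run in the definition of $\mathcal M_t$ then contains an episode of step $k$. So $c(\mathcal M_t)\le f_kc_0$. By (7) and the reverse Fatou lemma, tuned LULL has $\limsup\mathrm{Cost}/\log L\le c_0\int_0^1f$. It therefore suffices to prove the second statement, which applies to LULL as well.

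Consider a learner as in that statement. Let $I_k$ be its expected cost during step $k$, divided by $f_k\log L$. Lemma 7 with $g_\ell=1/f(\log\ell/\log L)$ gives
$$\liminf\,(I_1+\dots+I_k)\ge c_0\tau_k .\tag{8}$$

Now replace $f$ on $(\tau_k,1]$ by a constant $\delta>0$. The learner behaves identically up to episode $L^{\tau_k}$, and its assumed guarantee applies to the modified drift. Letting $\delta\to0$ gives
$$\limsup\,(f_1I_1+\dots+f_kI_k)\le c_0\int_0^{\tau_k}f .\tag{9}$$

Suppose that $I_{k'}\to c_0(\tau_{k'}-\tau_{k'-1})$ for all $k'<k$. Then (8) and (9) force $I_k\to c_0(\tau_k-\tau_{k-1})$. By induction this holds for every $k$, and so $\mathrm{Cost}/\log L=\sum_kf_kI_k\to c_0\int_0^1f$. ∎

## D Useful Technical Results

The first lemma is a weighted form of the known $O(d/\Delta_{\min})$ bound on the Graves–Lai constant (see Lee et al., 2021).

**Lemma 8.** Episode $\ell$ meets $(i,e_ie_i^\top/v)$ whenever $\sigma_{i,\ell}^2\le v$. If a menu $\mathcal M$ contains $(i,e_ie_i^\top/v_i)$ for every $i\in\mathcal S$, then
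$$c(\mathcal M)\le2d\max_{i\in\mathcal S}\frac{v_i\gamma_i}{\Delta_i^2}.$$
The same bound holds for $\hat c$ with the estimated quantities.

*Proof.* By Cauchy–Schwarz,
$$(e_i^\top\zeta)^2\le(e_i^\top R_{i,\ell}^{-1}e_i)(\zeta^\top R_{i,\ell}\zeta)=\sigma^2_{i,\ell}\,\zeta^\top R_{i,\ell}\zeta\qquad\text{for all }\zeta\in\mathbb R^q .$$
This is the first claim.

The offer $(i,e_ie_i^\top/v_i)$ has $PF_oP=y_iy_i^\top/v_i$. Put $\tilde y_i=y_i/\sqrt{v_i\gamma_i}$. Applied in the span of these finitely many vectors, the theorem of Kiefer and Wolfowitz (1960) gives a probability vector $\pi$ such that
$$\tilde y_i\tilde y_i^\top\preceq d\sum_j\pi_j\tilde y_j\tilde y_j^\top\qquad\text{for all }i .$$
Let $a=2d\max_iv_i\gamma_i/\Delta_i^2$ and $w_j=a\pi_j/\gamma_j$. This allocation costs $a$, and
$$\sum_j\frac{w_j}{v_j}y_jy_j^\top=a\sum_j\pi_j\tilde y_j\tilde y_j^\top\succeq\frac{a}{d\,v_i\gamma_i}\,y_iy_i^\top\succeq\frac2{\Delta_i^2}\,y_iy_i^\top .$$
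The argument uses nothing about the gaps and costs except that they are positive, so it applies to $\hat c$ too. ∎

**Lemma 9 (Rounding).** For every offer $(i,R)$ with $R\preceq\Lambda I$, there is $(i,R')\in\mathcal G$ with $R'\succeq(1-\eta)R$ that is met by every episode meeting $(i,R)$.

*Proof.* Obtain $R'$ by rounding each entry of $(1-\eta)R+\frac{\eta}{2\Lambda}I$ to the nearest multiple of $\eta/(q\Lambda)$. The rounding error is symmetric and has operator norm at most $\eta/(2\Lambda)$. Hence
$$(1-\eta)R\preceq R'\preceq(1-\eta)R+\eta\Lambda^{-1}I\preceq\Lambda I .$$
If $R_{i,\ell}\succeq R$, then Assumption 1 gives $R_{i,\ell}\succeq(1-\eta)R+\eta\Lambda^{-1}I\succeq R'$. ∎
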